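# The Optimal Tradeoff between Communication and Computation for Deterministic Fixed Point Seeking with Multi-Agent Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents seeks a fixed point of the average of $N$ private nonexpansive operators on a real Hilbert space. We determine, up to absolute constants, the smallest worst-case residual of deterministic algorithms that use $K$ communication steps and $M$ operator evaluations per agent. Agents are numbered, messages have unrestricted size, and several evaluations may be made in one step. Suppose that information crosses the time-varying digraph within $D\le K$ steps, and passes between consecutively numbered agents within $\tau$ steps, where $\tau\le D\le N\tau$. In infinite dimension, the optimal residual relative to the initial distance is then of order

$$\frac{D^2}{K^2}+\frac1{M^2}+\Big(\frac{\tau}{KM}\Big)^{2/3}+\frac1{NM}.$$

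The third term has no counterpart in smooth convex optimization. It shows that, in large networks, no deterministic algorithm is optimal in communication and in computation at once. The upper bound is attained by a new relay iteration, and the lower bound needs no linear span assumption. On every fixed connected undirected graph of diameter at most $D$, with $M=K\ge D^3$, the optimal rate is $K^{-4/3}+(NK)^{-1}$, against $K^{-1}$ for the optimal centralized iteration. For contractions with factor close to one, the optimal linear rate is determined as well.

**Keywords:** Distributed algorithms; nonexpansive operators; fixed point; time-varying digraphs; lower bounds; communication–computation tradeoff.

## 1. Introduction

Many problems in optimization, games and linear algebra ask for a fixed point of a nonexpansive operator $F$. When a single processor can evaluate $F$, the cost of this task is known exactly. After $k$ evaluations, Halpern's iteration has residual $\|x-F(x)\|\le 2R/(k+1)$, where $R$ is the initial distance to the fixed point set [1]. No deterministic method has a better guarantee [2].

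In a network, each agent holds only a part of the operator. Early distributed algorithms required the local operators to share a fixed point [3, 4]. Li and Xie [5] removed this requirement by taking $F$ to be the average of the local operators. They proved weak convergence of a distributed Krasnosel'skiĭ–Mann (D-KM) iteration over time-varying digraphs, and named the speed of convergence as a topic for future work.

Several rates have been obtained since. Operator tracking converges linearly under a linear regularity condition [6]. Recent accelerated methods for monotone inclusions on fixed undirected graphs achieve $O(1/k)$ for the consensus error and the aggregated residual [7]. Repeated local steps save communication, but they displace the limit [8] unless control variates correct them [9, 10]. For strongly monotone cocoercive equations with condition number $\kappa$, the corrected method of [11] uses about $\sqrt\kappa$ rounds and $\kappa$ evaluations per agent. Lower bounds have been proved for communication [12, 13] and for evaluations [2, 14], one resource at a time.

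A principal motivation in [5] is to reduce the computational burden of the agents. This raises a joint question: which pairs of communication and computation budgets suffice for a given accuracy? For gradient operators the two budgets do not conflict, since a single accelerated method meets both deterministic lower bounds [15]. The local operators of [5] need not come from any objective function, and we show that this changes the answer. The contributions are as follows.

1. We design a deterministic *relay iteration*, in which teams of agents pass iterates from one member to the next. The team size converts communication into savings in computation. Neither the bounded displacement condition nor the doubly stochastic weights of [5] are needed, and the outputs converge strongly.

2. We prove a lower bound that couples the two budgets, for all deterministic algorithms in infinite dimension. Even on the complete graph, residual $\varepsilon R$ requires $KM=\Omega(\varepsilon^{-3/2})$. This tradeoff is the main result.

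3. The two bounds match. They give the deterministic minimax rate over the $Q$-strongly-connected networks of [5] and, when $K$ is large enough, on each fixed connected undirected graph.

Section 2 describes the model. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Preliminaries and problem formulation

### 2.1 Preliminaries

*Notations.* $\mathcal H$ is a real Hilbert space, $Id$ is its identity operator, and $[N]=\{1,\dots,N\}$. We write $Fix(F)$ for the fixed point set of $F$, and $P_X$ and $d_X$ for the projection onto and the distance to a closed convex set $X$. A bar denotes an average over agents, so $\bar u=\frac1N\sum_iu_i$. On $\mathcal H^N$ we use

$$(u,v)=\frac1N\sum_i\langle u_i,v_i\rangle,\qquad |u|^2=(u,u).$$

The symbols $c_1,c_2,\dots$ denote positive absolute constants, and $O,\Omega,\Theta$ hide absolute constants only.

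An operator is *nonexpansive* if it is $1$-Lipschitz. For $\mu>0$, it is *$\mu$-contractive* if it is $(1+\mu)^{-1}$-Lipschitz. An operator $A$ is *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y$.

The main proofs use two classical theorems.

- **Kirszbraun's theorem** [16]. A nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to all of $\mathcal H$.
- **Browder's theorem** [17]. Let $F:\mathcal H\to\mathcal H$ be nonexpansive with $Fix(F)\ne\emptyset$. Then the solution $z$ of $z-F(z)=\mu(x_0-z)$ converges strongly to $P_{Fix(F)}(x_0)$ as $\mu\downarrow0$.

### 2.2 Problem formulation

As in [5], $N\ge2$ agents wish to

$$\text{find }x\in Fix(F),\qquad F=\frac1N\sum_{i=1}^NF_i, \tag{1}$$

where only agent $i$ can evaluate $F_i:\mathcal H\to\mathcal H$. They start from a common point $x_0$.

**Assumption 1.** Each $F_i$ is nonexpansive, $Fix(F)\neq\emptyset$, and $d_{Fix(F)}(x_0)\le R$.

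Communication takes place over digraphs $\mathcal G_1,\mathcal G_2,\dots$ on $[N]$. We say that agent $i$ *reaches* agent $j$ *within $t$ steps* if, in every window of $t$ consecutive steps, a message can travel from $i$ to $j$. The message uses at most one edge per step and may wait at intermediate agents.

**Assumption 2.** There are integers $1\le\tau\le D\le N\tau$ such that:

1. every agent reaches every other agent within $D$ steps;
2. for each $i<N$, agents $i$ and $i+1$ reach each other within $\tau$ steps.

The inequalities $\tau\le D\le N\tau$ lose no generality, because each condition implies the other with the corresponding constant.

An *algorithm with budget $(K,M)$* runs for $K$ steps. In step $k$, each agent first evaluates its operator at finitely many adaptively chosen points, possibly none. It then sends arbitrary messages along its outgoing edges in $\mathcal G_k$. After step $K$, each agent outputs a point. No agent makes more than $M$ evaluations in all, whatever values are returned.

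Agents know their own indices, $x_0$ and the numerical parameters. Algorithms are *deterministic*: every action of an agent is a function of what it has observed. No other restriction is placed on these functions.

The results are expressed through two quantities:

$$\Phi=\max\Big\{\frac{D^2}{K^2},\ \frac1{M^2},\ \Big(\frac\tau{KM}\Big)^{2/3},\ \frac1{NM}\Big\}, \tag{2}$$

$$\Gamma=\min\Big\{\frac KD\sqrt\mu,\ \ M\sqrt\mu,\ \ \Big(\frac{KM}\tau\Big)^{1/2}\mu^{3/4},\ \ NM\mu\Big\}. \tag{3}$$

## 3. Main results

### 3.1 The relay iteration

The algorithm has two parameters: an accuracy level $J\ge1$, and a team size $B\le N$ that is a power of two. If $B$ does not divide $N$, agent $N$ also simulates fewer than $B$ extra agents holding $Id$, so that it does. This costs no evaluations and leaves $Fix(F)$ unchanged.

The state consists of a common point $x$, a common anchor $a$, and private corrections $u_i$ with $\sum_iu_i=0$. The basic operation is a *sweep of length $n$*, where $n\ge2$ is a power of two. Put $\mu=n^{-2}$ and $b=\min\{B,n\}$.

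1. Split the agents into teams of $b$ consecutive agents. Each team starts two tokens at $v_0=x$. One visits the members in increasing order and the other in decreasing order.

2. When agent $i$ holds a token, it performs $n/b$ updates

$$v_k=\frac{F_i(v_{k-1})+u_i+\mu a}{1+\mu} \tag{4}$$

   and passes the token on. Each token thus produces $v_1,\dots,v_n$. The iterate $v_k$ is given the weight $\omega=n+1-k$.

3. Over the $2n/b$ iterates that it has produced, agent $i$ computes the mean $s_i$ of $v$ and the mean $y_i$ of $\omega v$. The network computes $\bar s$ and $\bar y$ and sets

$$x^+=\bar s,\qquad u_i^+=u_i-\frac{1+\mu}{4n^2}(y_i-\bar y). \tag{5}$$

A *stage of length $n$* consists of $70n$ such sweeps. The **relay iteration** is the following procedure.

- Set $x=a=x_0$ and $u_i=F(x_0)-F_i(x_0)$.
- Run stages of lengths $2,4,\dots,2^J$.
- Run stages of lengths $2^{J-1},\dots,4,2$. Before each of these, replace $a$ by $(a+3x)/4$.
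- Output $x$.

**Theorem 1.** *Under Assumptions 1 and 2, the relay iteration gives all agents a common point $x$ with*

$$\|x-F(x)\|\le34\cdot4^{-J}\,d_{Fix(F)}(x_0).$$

*It uses at most $210\cdot2^J(D+\tau B)$ steps and at most $420\,(2^J+4^J/B)$ evaluations per agent. As $J\to\infty$, its output converges strongly to $P_{Fix(F)}(x_0)$.*

**Proof.** See Appendix 6.1. ∎

**Remark 1.** Corrections that sum to zero come from [9, 10, 11]. Passing an iterate through the components is the principle of incremental methods, see for example [18]. The descending stages use recursive regularization [19, 20]. The new element is the sweep. Its two opposite tokens give every agent the same mean weight, so that one energy inequality holds for every team size. The number of sweeps is therefore independent of $B$, while the work per agent in a sweep is $2n/b$.

### 3.2 A lower bound coupling the two budgets

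In Theorem 1, doubling $B$ roughly doubles the communication and halves the computation. The next theorem shows that this exchange rate cannot be improved, even on the complete graph.

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional, let every $\mathcal G_k$ be complete, and let $0<\mu\le10^{-6}$. Consider a deterministic algorithm that uses $K$ steps and at most $NM$ evaluations in total. Then there are $\mu$-contractive operators $F_1,\dots,F_N$ such that the fixed point $x^*$ of $F$ satisfies $\|x_0-x^*\|\le R$, and the output $x$ of every agent satisfies*

$$\|x-x^*\|\ge\frac R2\exp\Big(-150\min\big\{K\sqrt\mu,\ M\sqrt\mu,\ \sqrt{KM}\,\mu^{3/4},\ NM\mu\big\}\Big).$$

**Proof.** See Appendix 6.2. ∎

**Remark 2.** The proof uses a resisting oracle [21]. The idea of waiting until half of the components have been queried is from [14]. The hard instances of [12, 13, 14] are gradients, so they cannot produce the third term (see Section 4.3). Our oracle charges differently for two kinds of work. A batch of simultaneous evaluations, one per agent, lowers the logarithm of the error by $O(\mu)$. An arbitrarily long run of evaluations by a single agent lowers it by $O(\sqrt\mu/N)$ on average. Balancing these two charges gives the tradeoff.

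### 3.3 The minimax rate

Let $\mathrm{Res}(K,M)$ be the infimum, over deterministic algorithms with budget $(K,M)$, of the worst-case residual $\|x-F(x)\|$. The worst case is taken over all agents' outputs, all operators satisfying Assumption 1, and all networks satisfying Assumption 2. Define $\mathrm{Err}_\mu(K,M)$ in the same way, for the error $\|x-x^*\|$ and for $\mu$-contractive local operators.

**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional, $K\ge D$ and $M\ge1$. Then*

$$c_1R\,\Phi\le\mathrm{Res}(K,M)\le c_2R\,\Phi. \tag{6}$$

*For $0<\mu\le10^{-7}$,*

$$\tfrac12R\,e^{-c_3\Gamma}\le\mathrm{Err}_\mu(K,M)\le3R\,e^{-c_4\Gamma}. \tag{7}$$

*The upper bounds hold in every dimension. The lower bounds remain valid if the graphs are known in advance and only the total number of evaluations is limited, to $NM$.*

**Proof.** See Appendix 6.3. ∎

**Remark 3.** The restriction to deterministic algorithms cannot be dropped. For $\mu$-contractive operators, randomized variance reduction needs only $O((N+1/\mu)\log(1/\varepsilon))$ evaluations in expectation [22]. For large $N$ this is fewer than (7) allows.

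## 4. Applications

Throughout this section $\mathcal H$ is infinite-dimensional, algorithms are deterministic, and $M\geq 1$.

### 4.1 $Q$-strongly-connected networks

A network is *$Q$-strongly-connected* if the union of any $Q$ consecutive graphs is strongly connected. This is the connectivity assumed in [5].

**Proposition 1.** *Under Assumption 1 and for $K\ge NQ$, the minimax residual over $Q$-strongly-connected networks is*

$$\Theta\Big(R\Big[\frac{N^2Q^2}{K^2}+\frac1{M^2}+\Big(\frac{NQ}{KM}\Big)^{2/3}+\frac1{NM}\Big]\Big).$$

**Proof.** See Appendix 6.4. ∎

Within the model of Section 2.2, this determines how fast the problem of [5] can be solved.

### 4.2 Fixed undirected networks

On a fixed undirected graph, the tradeoff term does not depend on the topology.

**Proposition 2.** *Fix any connected undirected graph, known to the agents, with diameter at most $D$. Under Assumption 1 and for $K\ge D^{3/2}M^{1/2}$, the minimax residual on this graph is*

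$$\Theta\big(R\,[M^{-2}+(KM)^{-2/3}+(NM)^{-1}]\big).$$

*In particular, for $M=K\ge D^3$ it is $\Theta\big(R\,[K^{-4/3}+(NK)^{-1}]\big)$.*

**Proof.** The vertices of a finite connected graph can be ordered so that consecutive ones are at distance at most three [23]. With this numbering, Assumption 2 holds with constants $3$ and $3D$. If $K\ge3D$, the upper bound follows from (6), since the hypothesis gives $D^2/K^2\le(KM)^{-2/3}$. If $K<3D$, the same inequality shows that the claimed rate is $\Omega(R)$, so it suffices to output $x_0$.

The complete graph can simulate any graph. The lower bound therefore follows from (6) with $D=\tau=1$. ∎

**Remark 4.** The choice $M=K$ is the budget spent by $K$ steps of D-KM. It is also the budget of $K$ steps of Halpern's iteration with a central server, whose residual is of order $R/K$. For $D^3\le K\le N^3$, the relay iteration achieves $R/K^{4/3}$ with the same budget.

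This does not contradict [2], because the agents evaluate their operators at different points and in sequence. The longest chain of dependent evaluations still has length of order $4^J$. What is reduced is the work of each agent.

An uneven schedule is necessary for this gain. If every agent evaluates at most once per step, the worst-case residual is $\Omega(R/K)$. To see this, take $m=1$ and $\mu=10^{-6}/K$ in Appendix 6.2, so that $T=0$ and $S\le K$ in (16).

### 4.3 Cocoercive equations

An operator $A_i$ is $1/\ell$-cocoercive exactly when $Id-(2/\ell)A_i$ is nonexpansive. Consider $\frac1N\sum_iA_i(x)=0$ on the complete graph, where each $A_i$ is $1/\ell$-cocoercive and a solution lies within distance $R$ of $x_0$. By (6), for $0<\varepsilon\le1$ the residual $\varepsilon\ell R$ can be guaranteed if and only if, up to absolute constant factors,

$$K\ge\varepsilon^{-1/2},\qquad M\ge\varepsilon^{-1/2},\qquad NM\ge\varepsilon^{-1},\qquad KM\ge\varepsilon^{-3/2}.$$

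For $N\ge\varepsilon^{-1/2}$, three points of the optimal curve have the following orders.

| Team size $B$ | Steps $K$ | Evaluations per agent $M$ |
|---|---|---|
| $1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| $\varepsilon^{-1/4}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-3/4}$ |
| $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |

**Remark 5.** Up to logarithmic factors and in expectation, the first row also follows by regularizing the method of [11]. Theorem 3 shows that a deterministic method with so few steps cannot do less work.

If the $A_i$ are gradients of convex functions, then $K=M=O(\varepsilon^{-1/2})$ suffices, by applying the method of [20] to their average. The last of the four conditions is thus the price of having no objective function.

## 5. Conclusion

We have determined, up to absolute constants, the communication and computation budgets with which a deterministic algorithm can approximate a fixed point of an average of nonexpansive operators in an infinite-dimensional Hilbert space. The two resources obey a product law, and the relay iteration attains every point of the optimal curve.

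The constants have not been optimized. The results do not cover randomized algorithms, or lower bounds in a fixed finite dimension. On time-varying graphs the relay iteration forms averages by flooding, so it uses identifiers and long messages. It remains to find the optimal curve for anonymous agents that send one vector per step.

## 6. Appendix

### 6.1 Proof of Theorem 1

The extra agents multiply $Id-F$ by a constant in $(1/2,1]$. We may therefore assume that $B$ divides $N$, and prove the residual bound with $17$ in place of $34$. Take $R=d_{Fix(F)}(x_0)$, and put

$$G_i=Id-F_i,\qquad G=Id-F,\qquad \phi_i=F-F_i=G_i-G,\qquad\phi=(\phi_1,\dots,\phi_N).$$

**Lemma 1.**

(a) *For all $z,z'\in\mathcal H$,*

$$|\phi(z)-\phi(z')|\le\|z-z'\|,\qquad|\phi(z)-\phi(z')|^2\le2\langle G(z)-G(z'),z-z'\rangle.$$

*In particular, $G$ is monotone.*

(b) *Let $A$ be monotone, $A(z)=0$, and $A(z')=\lambda(x-z')$ with $\lambda>0$. Then $\|z'-z\|$ and $\|z'-x\|$ are both at most $\|x-z\|$.*

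**Proof.** The quantity $|\phi(z)-\phi(z')|^2$ is the variance over $i$ of $F_i(z)-F_i(z')$. It is also the variance of $g_i=G_i(z)-G_i(z')$. A variance is at most the second moment, and nonexpansiveness of $F_i$ gives $\|g_i\|^2\le2\langle g_i,z-z'\rangle$. This proves (a).

In (b), monotonicity gives $\langle x-z',z'-z\rangle\ge0$. Hence $\|x-z'\|^2+\|z'-z\|^2\le\|x-z\|^2$. ∎

Consider a stage with length $n$, anchor $a$ and $\mu=n^{-2}$. Its *target* is the unique solution $z$ of

$$G(z)=\mu(a-z),$$

which exists by the contraction principle. The *error* of the state $(x,u)$ in this stage is

$$\delta=\big(\|x-z\|^2+n^2|u-\phi(z)|^2\big)^{1/2}.$$

**Lemma 2.** *A stage divides the error by at least $32$.*

**Proof.** Consider one sweep. Let $\rho=1+\mu\le5/4$ and $d=u-\phi(z)$. Since (5) preserves $\sum_iu_i=0$, we have $\sum_id_i=0$.

Write $\xi_k=v_k-z$. If agent $i$ produces $v_k$, then (4) and the identity $\rho z=F_i(z)+\phi_i(z)+\mu a$ give

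$$\rho\xi_k-d_i=F_i(v_{k-1})-F_i(z).$$

Take squared norms, and use nonexpansiveness and $\rho^2\ge1+\mu$:

$$\|\xi_k\|^2-\|\xi_{k-1}\|^2+\mu\|\xi_k\|^2+\|d_i\|^2\le2\rho\langle d_i,\xi_k\rangle. \tag{8}$$

Let $\mathbb A$ denote the uniform average over all iterates $v_1,\dots,v_n$ of all tokens. Then $x^+=\mathbb Av$. Put $\sigma^2=\mathbb A\|v-x^+\|^2$, so that $\mathbb A\|\xi\|^2=\|x^+-z\|^2+\sigma^2$.

The agent that produces iterate $k$ of one token of its team also produces iterate $n+1-k$ of the other. Hence the weights of each agent have mean $(n+1)/2$. It follows that

$$\mathbb A[\omega\|d_i\|^2]=\tfrac{n+1}2|d|^2,\qquad \mathbb A[\omega\langle d_i,\xi\rangle]=\frac1N\sum_i\big\langle d_i,\,y_i-\tfrac{n+1}2z\big\rangle=(d,y-\bar y).$$

For each token, summation by parts gives

$$\frac1n\sum_{k=1}^n(n+1-k)\big(\|\xi_k\|^2-\|\xi_{k-1}\|^2\big)=\frac1n\sum_{k=1}^n\|\xi_k\|^2-\|x-z\|^2.$$

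Multiplying (8) by $\omega$ and averaging therefore yields

$$\|x^+-z\|^2+\sigma^2+\mu\,\mathbb A[\omega\|\xi\|^2]+\tfrac n2|d|^2\le\|x-z\|^2+2\rho\,(d,y-\bar y). \tag{9}$$

By Jensen's inequality and $\omega\le n$,

$$|y-\bar y|^2\le\frac1N\sum_i\big\|y_i-\tfrac{n+1}2x^+\big\|^2\le n^2\sigma^2.$$

Since $\rho^2/4\le1/2$, the update (5) gives

$$4n^2|d^+|^2\le4n^2|d|^2-2\rho\,(d,y-\bar y)+\tfrac12\sigma^2. \tag{10}$$

Finally, $\|\xi\|^2\ge\frac12\|x^+-z\|^2-\|v-x^+\|^2$ and $n\ge2$ give

$$\mu\,\mathbb A[\omega\|\xi\|^2]\ge\tfrac1{4n}\|x^+-z\|^2-\tfrac12\sigma^2. \tag{11}$$

Put $\theta=1-\frac1{8n}$. Combining (9)–(11),

$$\big(1+\tfrac1{4n}\big)\|x^+-z\|^2+4n^2|d^+|^2\le\|x-z\|^2+4\theta n^2|d|^2=:U.$$

As $1+\frac1{4n}\ge1/\theta$, this implies $U^+\le\theta U$. Moreover $\delta^2\le U\le4\delta^2$. Thus $70n$ sweeps multiply $\delta$ by at most $2e^{-70/16}<1/32$. ∎

*Proof of Theorem 1.*

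**Ascending stages.** Let $z_j$ be the target and $\delta_j$ the final error of the stage of length $2^j$. Lemma 1(b) with $A=G$ gives

$$\|z_j-x_0\|\le R,\qquad \|G(z_j)\|\le4^{-j}R.$$

By Lemma 1(a) the initial error is at most $\sqrt5R$, so $\delta_1\le R$.

Put $\Delta_j=\|z_{j+1}-z_j\|\le2R$. Lemma 1(a) gives $4^{j+1}|\phi(z_{j+1})-\phi(z_j)|^2\le10R\Delta_j$. By the triangle inequality and Lemma 2,

$$\delta_{j+1}\le\tfrac1{32}\big(2\delta_j+\Delta_j+\sqrt{10R\Delta_j}\big).$$

By induction, $\delta_j\le R$ for all $j$. Browder's theorem gives $z_j\to P_{Fix(F)}(x_0)$. Hence $\Delta_j\to0$, and so $\delta_j\to0$.

**Descending stages.** Suppose that a stage with data $(n,\mu,a,z)$ ends at $x$ with error $\delta$. The next stage has $n'=n/2$, $\mu'=4\mu$ and $a'=(a+3x)/4$. Let $z'$ be its target.

The monotone operator $A=G+\mu(Id-a)$ satisfies $A(z)=0$ and $A(z')=3\mu(x-z')$. By Lemma 1(b), $\|z'-z\|\le\delta$ and $\|z'-x\|\le\delta$. Therefore

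$$\|G(z')-G(z)\|=\|3\mu(x-z')-\mu(z'-z)\|\le4\mu\delta. \tag{12}$$

Lemma 1(a) now gives $n'^2|\phi(z')-\phi(z)|^2\le2\delta^2$. The new stage thus starts with error at most $(1+\sqrt3)\delta$, and ends with error at most $\delta/8$.

After $l$ descending stages, $\mu=4^{l-J}$ and the error is at most $8^{-l}\delta_J$. Sum (12), and use that $G$ is $2$-Lipschitz. The output satisfies

$$\|G(x)\|\le4^{-J}R+\sum_{l\ge0}4\cdot4^{l-J}8^{-l}R+2\cdot8^{1-J}R\le17\cdot4^{-J}R.$$

Also $\|x-z_J\|\le\sum_{l\ge0}8^{-l}\delta_J\le2\delta_J$, which proves strong convergence.

**Cost.** Initialization takes $D$ steps and one evaluation per agent. A sweep takes $(b-1)\tau$ steps for the tokens and $D$ steps to flood the pairs $(s_i,y_i)$. It uses $2n/b\le2(1+n/B)$ evaluations per agent. Over all stages, $\sum n=3\cdot2^J-4$ and $\sum n^2\le\frac53\,4^J$. The stated bounds follow. ∎

### 6.2 Proof of Theorem 2

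Translate so that $x_0=0$, and put

$$\gamma=2\mu R^2,\qquad L=\mu^{-1/2}\ge1000,\qquad h=\lfloor N/2\rfloor,\qquad p=h/N\in[\tfrac13,\tfrac12].$$

We use the elementary bounds

$$1+\tfrac t2-\tfrac{t^2}2\le\sqrt{1+t}\le1+\tfrac t2\qquad(t\ge-1). \tag{13}$$

**The adversary's state.** The adversary builds a finite orthonormal family of *directions*. Each *new* direction is chosen orthogonal to all earlier directions and to all queries submitted so far. Let $\mathcal K$ be the cone of nonnegative combinations of the current directions.

The adversary keeps vectors $z,w_1,\dots,w_N\in\mathcal K$, initially zero. For each agent it also keeps a list $\mathcal L_i$ of pairs $(x,y)$. Such a pair records that agent $i$ queried $x$ and received $y/(1+\mu)$. The *credit* of agent $i$ is

$$r_i=\gamma+\|z\|^2-\|w_i\|^2.$$

Two invariants are maintained.

- **(I1)** Each $\mathcal L_i$ is the graph of a nonexpansive map with values in $\mathcal K$.
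- **(I2)** $\|y-w_i\|^2+r_i\le\|x-z\|^2$ for all $i$ and all $(x,y)\in\mathcal L_i$.

**Lemma 3.** *The invariants are preserved when*

(a) *a vector of $\mathcal K$ is added to some $w_i$;*

(b) *a vector of $\mathcal K$ orthogonal to all recorded queries is added to $z$.*

*Moreover,*

(c) *if $r_i=0$, any query of agent $i$ can be answered so as to preserve the invariants, without changing $z$ or any $w_j$.*

**Proof.** Expanding the squares turns (I2) into

$$\|y\|^2-2\langle y,w_i\rangle+\gamma\le\|x\|^2-2\langle x,z\rangle.$$

Any two vectors of $\mathcal K$ have a nonnegative inner product. This gives (a), and (b) is immediate.

For (c), the invariants with $r_i=0$ say that $\mathcal L_i\cup\{(z,w_i)\}$ is the graph of a nonexpansive map with values in $\mathcal K$. Extend it by Kirszbraun's theorem, and compose the extension with $P_{\mathcal K}$. The result is still a nonexpansive extension. Let $y$ be its value at the query $x$. Recording $(x,y)$ preserves (I1), and $\|y-w_i\|\le\|x-z\|$ gives (I2). ∎

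**Epochs.** The adversary works in epochs. Between epochs it maintains

$$\bar w=(1+\mu)z,\qquad\bar r>0,\qquad|r_i|\le3\bar r\quad(i\in[N]). \tag{14}$$

This holds initially, when every $r_i=\gamma$.

Let $r_i^0$ be the credits at the start of an epoch, with mean $\bar r^0$. Put $r=\bar r^0/(1-p)$. Then $\frac32\bar r^0\le r\le2\bar r^0$ and $|r_i^0|\le2r$. An epoch is built from four operations.

*Opening.* Take a new direction $e_0$. Give it the coefficient $\sqrt{Lr}$ in $z$, and the coefficient $\sqrt{Lr+r_i^0-r}$ in $w_i$. Every credit is now $r$, and all agents are declared *unmarked*. To *mark* agent $i$ means to increase the square of its coefficient on $e_0$ by $r$. This is allowed by Lemma 3(a), and it brings the agent's credit to zero.

*Joint move.* Each agent submits at most one query. Only then is a new direction $e$ chosen. Add $\sqrt r\,e$ to $w_i$ for every unmarked agent. All credits are now zero, so all submitted queries can be answered by Lemma 3(c). Afterwards, add $\sqrt r\,e$ to $z$, and to $w_i$ for every marked agent. Unmarked agents again have credit $r$, and marked agents again have credit zero.

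*Solo move.* One agent is marked, unless it already is. Its credit is then zero. Lemma 3(c) answers any finite adaptive sequence of its queries.

*Closing.* The epoch is closed after a move if $h$ agents are marked, or if the epoch contains $\lfloor L\rfloor$ joint moves. It is also closed when the algorithm stops. First, mark further agents until exactly $h$ are marked. Then add the vector $v=(1+\mu)z-\bar w$ to every $w_i$. Unless the algorithm has stopped, a new epoch is opened.

**Lemma 4.** *At a closing, $v\in\mathcal K$. Afterwards (14) holds, and $\bar r\ge e^{-60/L}\,\bar r^0$.*

**Proof.** Consider the moment just before $v$ is added. By (14), $v$ vanishes on the directions of earlier epochs. On the direction of each joint move of this epoch, $z$ and all $w_i$ have the same coefficient $\sqrt r$.

On $e_0$, the coefficient of $w_i$ is $\sqrt{Lr}\,\sqrt{1+t_i}$, where

$$t_i=\frac{r_i^0-r\,\mathbf 1\{i\text{ is unmarked}\}}{Lr}.$$

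Exactly $(1-p)N$ agents are unmarked, so $\bar t=0$. Also $|t_i|\le3/L$. By (13), the coefficient of $\bar w$ on $e_0$ lies between $(1-4.5\mu)\sqrt{Lr}$ and $\sqrt{Lr}$.

Let $z'$ and $w_i'$ be the components of $z$ and $w_i$ along the directions of this epoch. We have shown that $0\le v\le5.5\mu z'$ coefficientwise. In particular, $v\in\mathcal K$.

Since $\|z'\|^2\le2Lr$ and $\|w_i'\|^2\le(2L+3)r$, adding $v$ lowers each credit by an amount

$$0\le2\langle w_i',v\rangle+\|v\|^2\le11\mu r\sqrt{2L(2L+3)}+61\mu^2Lr\le\frac{25r}L\le\frac{50\bar r^0}L.$$

Before this addition, each credit is $0$ or $r$, and their mean is $(1-p)r=\bar r^0$. The new credits therefore satisfy $|r_i|\le2\bar r^0$ and $\bar r\ge(1-50/L)\bar r^0$. The claims follow from $L\ge1000$. ∎

**Running the algorithm.** Fix a threshold $m\in\{0,1,2,\dots\}\cup\{\infty\}$. Within a time step, an agent's next query depends only on earlier steps and on its own answers in the current step. The adversary may therefore process each step as follows.

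1. It answers the first queries of all agents by one joint move, their second queries by another, and so on. It stops after $m$ joint moves, or when no query remains.
2. For each agent that still has queries in this step, it answers all of them by one solo move.

Let $S$ and $T$ be the total numbers of joint and solo moves. Every joint move answers at least one query. A solo move occurs only for an agent that makes more than $m$ queries in that step. Hence

$$S\le\min\{Km,\,NM\},\qquad T\le\min\Big\{NK,\,\frac{NM}{m+1}\Big\}. \tag{15}$$

Every epoch except the last contains at least $h$ solo moves or $\lfloor L\rfloor$ joint moves. The number $E$ of epochs thus satisfies $E\le1+3T/N+2S/L$.

**Completing the instance.** After the last closing, take a new direction $f$ that is also orthogonal to all outputs. Put

$$\zeta^2=\frac{\bar r}{4\mu},\qquad t_i=\frac{r_i}{\zeta^2}.$$

By (14), $\bar t=4\mu$ and $|t_i|\le12\mu$. By (13), the mean of $\sqrt{1+t_i}$ is at least $1+2\mu-72\mu^2\ge1+\mu$. Choose $\lambda\in(0,1]$ such that $\lambda$ times this mean equals $1+\mu$.

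Add $\zeta f$ to $z$, and add $\lambda\zeta\sqrt{1+t_i}\,f$ to $w_i$. The identity $\bar w=(1+\mu)z$ still holds. The credit of agent $i$ becomes $(1-\lambda^2)\zeta^2(1+t_i)\ge0$.

By (I1) and (I2), $\mathcal L_i\cup\{(z,w_i)\}$ is now the graph of a nonexpansive map. Let $\tilde F_i$ be a nonexpansive extension to $\mathcal H$, and set $F_i=\tilde F_i/(1+\mu)$. These operators are $\mu$-contractive and reproduce every answer. The deterministic algorithm therefore behaves on them exactly as above.

We have $F(z)=\bar w/(1+\mu)=z$, so $x^*=z$. Since all credits are nonnegative,

$$(1+\mu)^2\|z\|^2=\|\bar w\|^2\le\frac1N\sum_i\|w_i\|^2\le\gamma+\|z\|^2.$$

Hence $\|z\|^2\le\gamma/(2\mu)=R^2$.

Each output $x$ is orthogonal to $f$, so $\|x-x^*\|\ge\zeta$. By Lemma 4, $\zeta^2\ge\frac12R^2e^{-60E/L}$. Inserting the bound on $E$ gives

$$\|x-x^*\|\ge\frac R2\exp\Big(-30\Big[\frac{3\sqrt\mu\,T}N+2\mu S\Big]\Big). \tag{16}$$

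It remains to choose $m$. By (15), the bracket in (16) is at most

- $3\sqrt\mu\min\{K,M\}$ for $m=0$;
- $5\sqrt{KM}\,\mu^{3/4}$ for $m=\lfloor\sqrt{M/K}\,\mu^{-1/4}\rfloor$;
- $2NM\mu$ for $m=\infty$.

The best of these three choices proves the theorem. ∎

### 6.3 Proof of Theorem 3

The following lemma transfers Theorem 2 to other networks.

**Lemma 5.** *Suppose that $q\ge2$ disjoint groups of equal size contain at least half of the agents. Suppose also that the $K$ steps split into $C$ consecutive blocks, such that no value computed by one group during a block can reach another group before the block's last transmission.*

*Let $0<\mu\le10^{-7}$ and $M'=NM/q$. For every deterministic algorithm with at most $NM$ evaluations in total, there are $\mu$-contractive operators with $\|x_0-x^*\|\le R$ for which the output $x$ of agent $1$ satisfies*

$$\|x-x^*\|\ge\frac R2\exp\Big(-300\min\big\{C\sqrt\mu,\ M'\sqrt\mu,\ \sqrt{CM'}\,\mu^{3/4},\ NM\mu\big\}\Big).$$

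**Proof.** Take $x_0=0$. Let $\alpha\ge1/2$ be the fraction of agents that belong to a group, and put $\mu'=\mu/\alpha\le2\mu$.

Given $\mu'$-contractive operators $H_1,\dots,H_q$, assign $\frac{1+\mu'}{1+\mu}H_l$ to every member of group $l$. Assign $Id/(1+\mu)$ to all other agents. These operators are $\mu$-contractive. Since $\alpha\mu'=\mu$, their average has the same fixed point as $\frac1q\sum_lH_l$.

A complete network of $q$ agents holding $H_1,\dots,H_q$ can simulate each block in one step. Indeed, the queries of group $l$ in a block depend only on the state at the start of the block, on the known operators outside the groups, and on values of $H_l$. At the end of the block the $q$ agents broadcast these values, and each reconstructs the state of the whole network. Now apply Theorem 2 with $(q,C,M',\mu')$ in place of $(N,K,M,\mu)$. ∎

*Proof of Theorem 3.* Put

$$\nu=\Phi^{-1/2}=\min\{K/D,\ M,\ (KM/\tau)^{1/3},\ (NM)^{1/2}\}\ge1.$$

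Multiply the four entries of this minimum by $\sqrt\mu$, and raise them to the powers $1,1,\frac32,2$ respectively. This gives the four entries of $\Gamma$.

**Upper bound in (6).** This argument applies to real budgets as well. If $\nu<2000$, output $x_0$, whose residual is at most $2R$.

Otherwise choose $n=2^J\in(\nu/2000,\nu/1000]$. Let $B$ be the largest power of two not exceeding $\min\{N,K/(420\tau n)\}$. This minimum exceeds one because $\tau\le D$. By Theorem 1, the number of steps is at most

$$210nD+210n\tau B\le0.21K+0.5K\le K.$$

Since $1/B\le2/N+840\tau n/K$, the number of evaluations per agent is at most

$$420\Big(n+\frac{2n^2}N+\frac{840\tau n^3}K\Big)\le420M\big(10^{-3}+2\cdot10^{-6}+840\cdot10^{-9}\big)\le M.$$

In both cases the residual is at most $c_2\,\Phi\,d_{Fix(F)}(x_0)$, with $c_2=34\cdot2000^2$.

**Upper bound in (7).** Put $c_4=1/(2ec_2)$ and $t=\lfloor c_4\Gamma\rfloor$. If $t=0$, output $x_0$. Otherwise run the preceding algorithm $t$ times with budget $(K/t,M/t)$, each time starting from the previous output.

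The quantity $\Gamma$ is homogeneous of degree one in $(K,M)$. For a single run it is therefore at least $1/c_4\geq 1$, which implies $\Phi\le c_4\mu$ for that run. For $\mu$-contractive $F$,

$$\|x-F(x)\|\ge\frac\mu{1+\mu}\|x-x^*\|. \tag{17}$$

So each run divides the distance to $x^*$ by at least $e$. The final distance is at most $Re^{-t}\le3Re^{-c_4\Gamma}$.

**Lower bound in (7).** We use two networks, both of which satisfy Assumption 2.

In the first, $\mathcal G_k$ is complete when $\tau$ divides $k$, and has no edges otherwise. Apply Lemma 5 with singleton groups and $C=\lceil K/\tau\rceil\le2K/\tau$. This proves the bound whenever the minimum in (3) is attained by one of its last three entries.

In the second, $\mathcal G_k$ contains the undirected path $1,2,\dots,N$ when $\tau$ divides $k$, is complete when $D$ divides $k$, and has no other edges. Take as groups the first $\lceil N/4\rceil$ agents and the last $\lceil N/4\rceil$ agents. Their distance along the path is

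$$\ell=N-2\lceil N/4\rceil+1\ge N/4.$$

End a block at every multiple of $D$ and at every multiple of $\ell\tau$. Since $D\le N\tau$, Lemma 5 applies with

$$C\le1+\frac KD+\frac K{\ell\tau}\le\frac{6K}D.$$

This covers the first entry of (3).

**Lower bound in (6).** Take $\mu=10^{-7}\nu^{-2}$. Then $\Gamma\le1$. By the lower bound in (7) and by (17), the residual is $\Omega(\mu R)=\Omega(R\,\Phi)$. ∎

### 6.4 Proof of Proposition 1

In a $Q$-strongly-connected network, a flooded message gains at least one new recipient in every $Q$ steps, until all agents have it. Thus Assumption 2 holds with $D=\tau=NQ$, and (6) gives the upper bound.

For the lower bound, call $q=\lfloor N/2\rfloor+1$ of the agents *workers*. Arrange the other agents in a directed path. Add an edge from every worker to the first vertex of the path, and an edge from its last vertex to every worker. If $N=2$, join the two workers in both directions instead. This digraph is strongly connected, and distinct workers are at distance $\ell=\lceil N/2\rceil$.

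Use this digraph when $Q$ divides $k$, and no edges otherwise. The resulting network is $Q$-strongly-connected. Apply Lemma 5 with the workers as singleton groups, and with blocks ending at the multiples of $\ell Q$. Then

$$C=\Big\lceil\frac K{\ell Q}\Big\rceil\le\frac{3K}{NQ},\qquad M'\le2M.$$

The error is therefore at least $\frac R2e^{-O(\Gamma)}$, where $\Gamma$ is evaluated at $D=\tau=NQ$. Taking $\mu=10^{-7}\Phi$ and using (17) completes the proof. ∎
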